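# Limits of parallel computations for deterministic-scan Metropolis within Gibbs

Claude

*Autonomous unpublished manuscript*

## Abstract

Grazzi and Zanella showed that the Online Picard algorithm simulates Metropolis within Gibbs chains on $\mathbb R^d$ with nearly linear speedup on up to order $\sqrt d$ processors, provided the target is sufficiently smooth and the coordinates are randomly rotated. We determine what is possible without the rotation, for well-conditioned log-concave targets and proposals on the scale of the target. First, on certain nearly isotropic Gaussian targets, the Online Picard algorithm has bounded speedup in stationarity for every number $K\le d/2$ of processors. We then consider all algorithms that make $K$ target evaluations per round, with other computation free and with $K$ and the chain length polynomial in $d$. The optimal worst-case speedup for reproducing a stationary trajectory is $(\log K)^{3/2}$, up to powers of $\log\log K$. For the first sweep from the mode it is of order $\log K$, even if only an approximate sample of the resulting state is required.

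## 1. Introduction

### 1.1. Metropolis within Gibbs

Metropolis within Gibbs (MwG) samples from a density $\pi\propto e^{-V}$ on $\mathbb R^d$ by applying a Metropolis update to one coordinate at a time. It needs only values of $V$, and it is commonly run with a deterministic scan in the coordinates supplied by the model. When $V$ is expensive, one would like to use $K$ processors to simulate $N$ steps in $J\ll N$ rounds. We call $N/J$ the speedup.

Grazzi & Zanella (2025), henceforth GZ, introduced the Online Picard algorithm for this purpose. Their Theorem 3 gives speedup $K$, up to a logarithm, for $K=O(\sqrt d)$, assuming that the scan follows a Haar-distributed orthonormal basis. Their Proposition 2 gives speedup exactly $K$ for $K\le d$ on isotropic Gaussians. Their experiments use the standard basis, and they suggest near isotropy as a reason for the good performance observed there.

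We ask how far these guarantees extend to a fixed basis and to nearly isotropic targets, either for the Online Picard algorithm or for any other method.

### 1.2. Parallel simulation

Pre-fetching (Brockwell, 2006) evaluates all possible futures of a Metropolis chain and attains speedup $\lfloor\log_2K\rfloor$. Predictive variants use a surrogate to select likely futures (Angelino et al., 2014). Feng et al. (2021) and Liu & Yin (2022) obtain large speedups for random-scan chains under Dobrushin-type conditions, and Zoltowski et al. (2025) parallelize chains by Newton iterations.

The lower bounds known to us concern different tasks. Pozza & Zanella (2024) bound the spectral gaps of multiproposal kernels. Zhou et al. (2024) and Dogariu (2026) bound the number of rounds needed to sample from $\pi$ by any method. For well-conditioned targets, constant accuracy and polynomially many processors, that number is $\Theta(\log d)$. We show that simulating a single MwG sweep can require almost $d$ rounds.

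### 1.3. Structure of the paper and main results

Section 2 defines the chain and the computational model. Section 3 states the following results, all for symmetric proposals of constant scale. In the last two rows, $K$ and $N$ are polynomial in $d$, the targets are nearly isotropic, and only rounds of target evaluations are counted.

| Algorithms | Task | Worst-case speedup | Result |
|---|---|---|---|
| Online Picard, $K\le d/2$ | Stationary path, nearly isotropic Gaussian target | $\Theta(1)$ | Theorem 1 |
| Best possible | Stationary path | $(\log K)^{3/2+o(1)}$ | Theorems 2 and 3 |
| Best possible | Law after one sweep from the mode | $\Theta(\log K)$ | Theorem 4 |

Proposition 1 shows that a random scan restores a polynomial speedup on the targets used in the first two rows. Section 4 lists open questions, and the proofs are in the appendices.

## 2. Chains and algorithms

### 2.1. The Metropolis within Gibbs kernel

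Let $e_0,\dots,e_{d-1}$ be the standard basis. Subscripts of $e_i$ and $\partial_i$ are read modulo $d$. The innovations $W_i=(Z_i,E_i)$ are i.i.d. and independent of $X_0$, with $E_i\sim\mathrm{Exp}(1)$ independent of $Z_i$. The chain is

$$
X_{i+1}=X_i+b_iZ_ie_i,\qquad b_i=B_i(X_i),\qquad B_i(x)=\mathbf 1\{V(x+Z_ie_i)-V(x)\le E_i\}.
$$

The following assumption is in force throughout.

**Assumption 1 (Increments).** The law of $Z_i$ is symmetric and, for some $A\ge1$,
$$
\mathbb P(1/A\le |Z_i|\le A)\ge 1/A,\qquad \mathbb E\exp(Z_i^2/A^2)\le2 .
$$

For a fixed stepsize, this covers the scaled $\chi$ increments in the theory of GZ and the Gaussian increments in their experiments, with $A$ independent of $d$. We call $Z_i$ *regular* if $1/A\le|Z_i|\le A$.

Fix $\epsilon\in(0,1/2]$. Let $\mathcal V_\epsilon$ be the class of infinitely differentiable potentials such that, in operator norm,
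$$
\|\nabla^2V(x)-I_d\|\le\epsilon,\qquad \|\nabla^2V(x)-\nabla^2V(y)\|\le\epsilon\|x-y\|\qquad (x,y\in\mathbb R^d).
$$
The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $A$, $\epsilon$ and the parameters $\alpha,\kappa$ introduced below.

### 2.2. The Online Picard algorithm

We write the recursion of GZ in terms of guessed decisions. Set $b^{(0)}_i=0$, $L^{(0)}=0$ and $X_i^{(j)}=X_0+\sum_{\ell<i}b_\ell^{(j)}Z_\ell e_\ell$. Then
$$
b_i^{(j+1)}=B_i(X_i^{(j)})\,\mathbf 1\{i<L^{(j)}+K\},\qquad
L^{(j+1)}=\min\big(L^{(j)}+K,\ \inf\{i:b_i^{(j+1)}\ne b_i\}\big).
$$
Thus $L^{(J)}$ steps have been simulated after $J$ rounds, and $L^{(J)}/J$ is the speedup reported by GZ.

### 2.3. General parallel algorithms

A *$K$-processor algorithm* receives $X_0$, all the innovations and their law, and it may use further randomness. In each round it chooses at most $K$ points and learns $V$ at those points. Computation between rounds is unrestricted. Our lower bounds also hold when each query returns all derivatives of $V$, while our upper bounds use values only.

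## 3. Complexity results under log-concavity

### 3.1. The Online Picard algorithm on Gaussian targets

Let $\mathrm{dist}$ denote cyclic distance on $\{0,\dots,d-1\}$.

**Theorem 1 (Bounded speedup).** *Fix $\alpha\in(1/2,1)$. For each $d\ge4$ there is a symmetric circulant matrix $H$ with unit diagonal,*
$$
\|H-I_d\|\le\epsilon,\qquad |H_{i\ell}|\le\epsilon\,\mathrm{dist}(i,\ell)^{-\alpha}\quad(i\ne \ell),
$$
*such that, for $V(x)=x^\top Hx/2$ and $X_0\sim\pi$,*
$$
\mathbb E L^{(J)}\le CJ\qquad\text{for all }J\ge1\text{ and }1\le K\le d/2 .
$$

This target satisfies Assumption 1 of GZ with $\gamma=0$. Hence the rotation cannot simply be dropped from their Theorem 3, and their Proposition 2 does not extend to any fixed condition number above one. More processors do not help with the first $\lfloor d/2\rfloor$ steps, since the guesses for those steps are the same for all $K\ge\lfloor d/2\rfloor$.

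The proof uses interactions that are square summable but not summable. Suitable signs make their effect on the spectrum small, yet each wrong guess produces another one nearby in the next round.

For comparison we record a positive result, proved by a Dobrushin-type argument as in Feng et al. (2021) and Liu & Yin (2022). In a *random scan*, each innovation also includes an independent, uniformly chosen coordinate.

**Proposition 1.** *Let $V\in C^2$ and $M_{i\ell}=\sup_x|\partial_i\partial_\ell V(x)|$. From any start, the Online Picard algorithm simulates $N$ steps in at most $C\lceil N/K\rceil\log(2K)$ rounds in expectation if either*

1. *the scan is deterministic, $K\le d$ and $\max_i\sum_{\ell\ne i}M_{i\ell}\le1/(2A^2)$; or*
2. *the scan is random and $\max_i\sum_\ell M_{i\ell}\le d/(2A^2K)$.*

**Remark 1.** By the first case, Theorem 1 is false for $\alpha>1$ and small $\epsilon$, so the threshold $\alpha=1$ is sharp. By the second, a random scan on the target of Theorem 1 attains speedup at least $cd^\alpha/\log d$.

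### 3.2. Arbitrary algorithms in stationarity

**Theorem 2 (Lower bound).** *Let $d\ge16$, $\Lambda=\log(KNd)$ and $G=C\Lambda^{3/2}(\log\Lambda)^{1/2}$, with $C$ sufficiently large, and suppose $d\ge G$. For every $K$-processor algorithm that stops after $J\le N/G-1$ rounds, there is $V\in\mathcal V_\epsilon$ such that, when $X_0\sim\pi$, the output equals $X_N$ with probability at most $1/d$.*

**Theorem 3 (Upper bound).** *Let $d\ge2$, let $K$ be sufficiently large, and put*
$$
n=\min\big\{d,\ \lfloor c(\log K/\log\log K)^{3/2}\rfloor\big\}.
$$
*Suppose $V\in C^2$ satisfies $\kappa^{-1}I_d\preccurlyeq\nabla^2V\preccurlyeq\kappa I_d$ for a known $\kappa$. There is a $K$-processor algorithm that always returns $X_0,\dots,X_N$ and that, when $X_0\sim\pi$, takes at most $C\lceil N/n\rceil\log^2n$ rounds in expectation.*

Applying Theorem 2 to an exact algorithm stopped after $\lfloor N/G\rfloor-1$ rounds gives the optimal rate.

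**Corollary 1.** *Fix $0<a<b$ and let $K,N\in[d^a,d^b]$. Among $K$-processor algorithms that always return $X_N$, the smallest worst-case expected number of rounds over $\mathcal V_\epsilon$, with $X_0\sim\pi$, is*
$$
N/(\log K)^{3/2+o(1)}\qquad(d\to\infty).
$$

Informally, the exponent arises as follows. With $K$ evaluations one can learn a surrogate that mispredicts a fraction of about $(\log K)^{-1/2}$ of the decisions. One can also enumerate all placements of about $\log K$ mispredictions. Together these cover about $(\log K)^{3/2}$ steps.

**Remark 2.** In the targets of Theorem 2, each coordinate interacts with $O(\Lambda)$ others. By Proposition 1, a random scan on the same targets has nearly linear speedup on up to $cd/\Lambda$ processors. The obstruction is therefore the scan order. Note that membership of $\mathcal V_\epsilon$ implies Assumption 1 of GZ only with $\gamma$ of order $\sqrt d$, which is the order they obtain for logistic regression.

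### 3.3. The first sweep from the mode

Theorem 2 requires the algorithm to reproduce the chain driven by the given innovations. From the mode, a stronger bound holds without this requirement.

**Theorem 4 (Lower bound in law).** *Let $2\le N\le d$. For every $K$-processor algorithm that stops after $J\le cN/\log(KN)-1$ rounds, there is $V\in\mathcal V_\epsilon$ with minimizer $0$ such that, when $X_0=0$, the output $Y$ satisfies*
$$
\|\mathcal L(Y)-\mathcal L(X_N)\|_{\mathrm{TV}}\ge1-1/N .
$$
*Moreover, $V(x)-\|x\|^2/2$ depends only on the first $N$ coordinates.*

For $N=d$ and $K\in[d^a,d^b]$, pre-fetching is thus optimal up to a constant. For $N=\lfloor\sqrt d\rfloor$, the target satisfies Assumption 1 of GZ with $\gamma\le\epsilon$. A number of steps that their Theorem 3 handles in $O(\log d)$ rounds after rotation then needs $\Omega(\sqrt d/\log d)$ rounds without it.

## 4. Extensions

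Our lower bounds concern the simulation of a specified chain, not sampling from $\pi$. They are worst-case statements with unoptimized constants, so they do not conflict with the experiments of GZ.

Three questions remain open. The first is to close the gap of $(\log\log K)^4$ between Theorems 2 and 3. The second is to replace the exhaustive search in Theorem 3 by a practical procedure. The third is whether Theorem 4 has an analogue in stationarity, where a different coupling of the chain might be easier to parallelize.

# Supplementary material

Symbols introduced within an appendix are local to it.

## A. Background lemmas

**Lemma 1.** *Let $I_i\in[0,1]$ be $\mathcal F_{i+1}$-measurable and $p_i=\mathbb E(I_i\mid\mathcal F_i)$. Each of*
$$
\sup_t\sum_{i<t}(p_i/2-I_i),\qquad \sup_t\sum_{i<t}(I_i-2p_i)
$$
*exceeds $u\geq0$ with probability at most $e^{-u}$.*

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. The exponentials of both sums are therefore supermartingales, and the maximal inequality applies. ∎

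**Lemma 2.** *Let $D(z)=gz+z^2/2+r(z)$ and $D'(z)=(g+y)z+z^2/2+r'(z)$, where $|r|,|r'|\le\min(1,|y|)/(4A^2)$. For an innovation $(Z,E)$,*
$$
\mathbb P\big(Z\text{ is regular},\ \mathbf 1\{D(Z)\le E\}\ne\mathbf 1\{D'(Z)\le E\}\big)\ge c\,e^{-A|g|}\min(1,|y|),
$$
*where $c$ depends only on $A$.*

*Proof.* With probability at least $1/(2A)$, $Z$ is regular and $gZ\ge0$. In that case $1/(4A^2)\le D(Z)\le A|g|+A^2$ and $|D(Z)-D'(Z)|\ge|y|/(2A)$. The interval between the two thresholds then contains a subinterval of $[0,A|g|+A^2+1]$ of length $\min(1,|y|)/(4A^2)$. Integrate the density of $E$ over it. ∎

## B. Proofs for the Online Picard algorithm

Let $\mathcal F_i=\sigma(X_0,W_0,\dots,W_{i-1})$. By induction on $j$, both $b_i^{(j)}$ and $\{L^{(j)}>i\}$ are $\mathcal F_{i+1}$-measurable. Hence $\{i<L^{(j)}+K\}\in\mathcal F_i$.

Call $i$ an *error* of round $j$ if $b_i^{(j)}\ne b_i$, and a *regular error* if $Z_i$ is also regular. Put $\Delta_i^{(j)}=(b_i^{(j)}-b_i)Z_i$. Round $j$ has no errors before $L^{(j)}$.

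### B.1. The target

Fix $0<\beta<\min\{\alpha-1/2,(1-\alpha)/12\}$.

**Lemma 3.** *There are signs $s_1,s_2,\ldots$ such that, for all $n,t\ge1$ and $\vartheta\in\mathbb R$,*
$$
\Big|\sum_{k=2}^n\frac{s_ke^{\mathrm ik\vartheta}}{k^{\alpha}}\Big|\le C,\qquad
\Big|\sum_{k=1}^n\frac{s_ks_{k+t}}{k^{\alpha}}\Big|\le Ct^\beta,\qquad
\Big|\sum_{k=1}^n\frac{s_ks_{k+t}}{(k+t)^{\alpha}}\Big|\le Ct^{-\beta}.
$$

*Proof.* Take independent uniform signs. Almost surely, $\sup_\vartheta|\sum_{k\le n}s_ke^{\mathrm ik\vartheta}|=O(\sqrt{n\log n})$ (Salem & Zygmund, 1954). Summation by parts gives the first bound.

For fixed $t$, the products $s_ks_{k+t}$ are independent uniform signs. By the maximal Hoeffding inequality, the suprema over $n$ of the other two sums are finite almost surely. They exceed $t^\beta$ and $t^{-\beta}$ with probabilities at most $2\exp(-ct^{2\beta})$ and $2\exp(-ct^{2\alpha-1-2\beta})$, respectively. Apply the Borel–Cantelli lemma and fix one realization. ∎

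Set $h_1=1$ and $h_k=\eta_0s_kk^{-\alpha}$ for $k\ge2$, with $\eta_0\in(0,1]$ so small that
$$
\sup_{n,\vartheta}\Big|\sum_{k=2}^nh_ke^{\mathrm ik\vartheta}\Big|\le\frac12. \tag{1}
$$
Let $H_{ii}=1$, let $H_{i\ell}=\epsilon h_k/3$ if $1\le k=\mathrm{dist}(i,\ell)<d/2$, and let the remaining entries vanish. The eigenvalues of $H-I_d$ have the form $(2\epsilon/3)\sum_{k<d/2}h_k\cos k\vartheta$. So $H$ satisfies the bounds in Theorem 1.

### B.2. Propagation of errors

By stationarity, $g_i=\partial_iV(X_i)$ is standard normal. Define
$$
\omega_i=e^{-A|g_i|},\qquad y_i^{(j)}=\sum_{\ell<i}h_{i-\ell}\Delta_\ell^{(j)} .
$$
Let $m_i^{(0)}=1$. Let $m_i^{(j+1)}=\min(1,|y_i^{(j)}|)$ if $i<L^{(j)}+K$, and $m_i^{(j+1)}=1$ otherwise. In round $j$,
$$
\mathbb P(i\text{ is an error}\mid\mathcal F_i)\le Cm_i^{(j)},\qquad
\mathbb P(i\text{ is a regular error}\mid\mathcal F_i)\ge c\,\omega_im_i^{(j)}. \tag{2}
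$$
To see this, suppose $i<L^{(j)}+K$. All lags contributing to $y_i^{(j)}$ are less than $K\le d/2$, so $\partial_iV(X_i^{(j)})-g_i=\epsilon y_i^{(j)}/3$. For round $j+1$, the upper bound follows because $E_i$ has density at most one, and the lower bound follows from Lemma 2.

In the remaining cases the guess is a rejection. The true chain accepts a regular increment with conditional probability at least $e^{-A^2/2}/(2A)$, by considering $g_iZ_i\le0$. This proves (2).

Let $R_j(t)$ count the regular errors of round $j$ before time $t$. By (2) and Lemma 1, there are variables $\xi_j\ge1$ with $\mathbb P(\xi_j>1+u)\le2e^{-u}$ such that
$$
\sum_{i<t}\omega_i\Big(m_i^{(j)}+\mathbf 1\{b_i^{(j)}\ne b_i\}\Big)\le C\{R_j(t)+\xi_j\}\qquad\text{for all }t. \tag{3}
$$
Let $\sigma_j$ be the first regular error of round $j$. It is finite almost surely, since all guesses from time $jK$ onwards are rejections. Also $\sigma_0$ has a geometric tail. Define
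$$
Q_t=\sup_{\ell\ge0}\frac{1+|Z_\ell|}{\omega_\ell(1+|\ell-t|)^{\beta}}\ \ge1 .
$$
For $p>1/\beta$, bounding the supremum in $Q_t^p$ by a sum gives $\mathbb EQ_t^p\le C_p$, uniformly in $t$ and $d$.

**Lemma 4.** *Let $p=12/(1-\alpha)$. If $\sigma_j\le t<\sigma_{j+1}$, then $\sigma_{j+1}-\sigma_j\le CQ_t^p(\xi_j+\xi_{j+1})^p$.*

*Proof.* Put $n=\sigma_{j+1}-\sigma_j-1$, which we may assume is positive, and $P=Q_tn^\beta(\xi_j+\xi_{j+1})$. Shift time so that $\sigma_j=0$, and drop the superscript $(j)$. Then $(1+|Z_\ell|)/\omega_\ell$ is at most $CQ_tn^\beta$ for $0\le\ell\le n$, and at most $CQ_tn^\beta|\ell|^\beta$ for $\ell<0$.

Apply (3) to round $j$ at $\sigma_j$ and to round $j+1$ at $\sigma_{j+1}$. This gives
$$
\sum_{\ell<0}|\ell|^{-\beta}|\Delta_\ell|\le CP,\qquad \sum_{i=1}^n\min(1,|y_i|)\le CP. \tag{4}
$$

We first show that round $j$ has few errors in $[0,n)$. Let $\Delta^+=(\Delta_0,\dots,\Delta_{n-1})$ and $y=(y_1,\dots,y_n)$, and write $y_{\ell+1}=\Delta_\ell+r_\ell$. By (1), the contribution of $\Delta^+$ to $r$ has Euclidean norm at most $\|\Delta^+\|_2/2$. An index $\ell<0$ contributes a vector of norm at most $C|\ell|^{1/2-\alpha}|\Delta_\ell|$. Hence $\|r\|_2\le\|\Delta^+\|_2/2+CP$.

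Considering separately $|y_{\ell+1}|\le1$ and $|y_{\ell+1}|>1$, we have
$$
|\Delta_\ell|\le(1+|Z_\ell|)\min(1,|y_{\ell+1}|)+|r_\ell| .
$$
Taking norms and using (4) gives $\|\Delta^+\|_2\le CP^2$, and so $\|y\|_2\le CP^2$. Since $|y_i|\le\min(1,|y_i|)+y_i^2$, we get $\|y\|_1\le CP^4$. Round $j$ has at most $A^2\|\Delta^+\|_2^2\le CP^4$ regular errors before time $n$. Another use of (3) then gives $\|\Delta^+\|_1\le CP^5$.

Next we show that so few errors cannot cancel the effect of $\Delta_0$. Write
$$
\sum_{i=1}^ns_iy_i=\sum_{\ell<n}a_\ell\Delta_\ell,\qquad a_\ell=\sum_{i=\max(1,\ell+1)}^ns_ih_{i-\ell}.
$$
We have $a_0\ge\eta_0n^{1-\alpha}-2$ and $|\Delta_0|\ge1/A$. Lemma 3 gives $|a_\ell|\le Cn^\beta$ for $0<\ell<n$, and $|a_\ell|\le C|\ell|^{-\beta}$ for $\ell<0$. Therefore
$$
(\eta_0n^{1-\alpha}-2)/A\le\|y\|_1+Cn^\beta\|\Delta^+\|_1+CP\le CP^6 .
$$
As $6\beta\le(1-\alpha)/2$, this yields $n^{(1-\alpha)/2}\le CQ_t^6(\xi_j+\xi_{j+1})^6$. ∎

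### B.3. Proof of Theorem 1

Suppose $L^{(J)}\ge N$, so that $\sigma_J\ge N$. Every $t\in[\sigma_0,N)$ belongs to $[\sigma_j,\sigma_{j+1})$, where $j<J$ is the last index with $\sigma_j\le t$. By Lemma 4,
$$
\sum_{t<N}Q_t^{-p}\le\Sigma:=\sigma_0+C\sum_{j<J}(\xi_j+\xi_{j+1})^p .
$$
The Cauchy–Schwarz inequality then gives $N\le\Sigma\bar Q$, where $\bar Q=N^{-1}\sum_{t<N}Q_t^p$. Minkowski's inequality gives $\|\Sigma\|_{L^4}\le CJ$ and $\|\bar Q\|_{L^4}\le C$. Thus $\mathbb P(L^{(J)}\ge N)\le\min(1,CJ^2/N^2)$, and summing over $N$ proves the theorem. ∎

### B.4. Proof of Proposition 1

Let $T$ be the first round with $L^{(T)}\ge kK$. It is $\mathcal F_{kK}$-measurable, and every later round updates all steps in $I=[kK,(k+1)K)$. Let $c_i$ be the coordinate of step $i$. For $i\in I$, conditionally on $\mathcal F_i$, $Z_i$ and $c_i$, the probability of an error in round $T+r+1$ is at most
$$
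|Z_i|\sum_{\ell\in I,\ \ell<i}M_{c_ic_\ell}|\Delta_\ell^{(T+r)}| .
$$
Put $a_r=\max_{i\in I}\mathbb E|\Delta_i^{(T+r)}|$. Since $\mathbb EZ_i^2\le A^2$, either hypothesis gives $a_0\le A$ and $a_{r+1}\le a_r/2$. It also bounds the unconditional error probability by $a_r/(2A)$. Hence $\mathbb P\{L^{(T+r+1)}<(k+1)K\}\le K2^{-r-1}$. Each block of $K$ steps therefore takes at most $C\log(2K)$ rounds in expectation. ∎

## C. Proof of Theorem 2

The target contains a weak random field, which occasionally changes a decision, and a quadratic part, which amplifies and retains those changes. We borrow three general techniques. These are planting (Achlioptas & Coja-Oghlan, 2008; see also the Gaussian tilt of Zou & Wang, 2026), resampling of an oracle as in proofs of sequential work (Mahmoody et al., 2013), and comparison of two runs of a random network (Derrida & Pomeau, 1986).

### C.1. The targets

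**Lemma 5.** *There is an absolute $\sigma>0$ such that, for all large $w$, some $R\in\mathbb R^{w\times2w}$ with $\|R\|\le3$ has the following property. If $v$ has at most $\sigma w$ nonzero entries, then at least $w/4$ entries of $Rv$ have modulus at least $\|v\|/(4\sqrt w)$.*

*Proof.* Take independent $\mathcal N(0,1/w)$ entries, so that $\|R\|\le3$ with probability tending to one. For a fixed unit vector $v$, each entry of $Rv$ has modulus at least $1/(2\sqrt w)$ with probability above $0.6$. At least $w/2$ entries do so, except with probability $e^{-w/50}$.

For small $\sigma$, the sparse unit vectors have a $1/24$-net of size at most $e^{w/100}$, and we take a union bound over it. Moving $v$ by at most $1/24$ changes at most $w/4$ entries of $Rv$ by more than $1/(4\sqrt w)$. ∎

We choose constants in the following order: a small $\eta$, a much smaller $\epsilon'$, and a large $C_0$. Put
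$$
w=\lceil C_0\Lambda\rceil,\qquad q=\lfloor d/(3w)\rfloor,\qquad \delta=c\,\epsilon'/\sqrt{w\log w}.
$$
Divide the first $3wq$ coordinates into $q$ consecutive *stages*, indexed modulo $q$. Stage $k$ consists of three groups of $w$ coordinates: in scan order, a *memory* group $\mathsf M_k$, a *tag* group $\mathsf T_k$ and a *noise* group $\mathsf N_k$. Define
$$
V_0(x)=\frac{\|x\|^2}2+\eta\sum_k\Big\{x_{\mathsf M_{k+1}}^\top R\,(x_{\mathsf M_k},x_{\mathsf N_k})+x_{\mathsf T_k}^\top R\,(x_{\mathsf M_k},0)\Big\}.
$$
Then $\|\nabla^2V_0-I_d\|\le12\eta$, and the Hessian within each group is the identity.

Let $\rho=1/(5A)$ and $M=\lceil10A^2\rceil$. In this appendix, closeness of coordinates is measured on the circle $\mathbb R/M\rho\mathbb Z$. A regular increment moves a coordinate by at least $5\rho$ on this circle.

Fix smooth functions $\varphi_1,\dots,\varphi_M$ on the circle with $\sum_a\varphi_a^2=1$ and with $\varphi_a$ supported within distance $\rho$ of $a\rho$. Write $\varphi=(\varphi_a)_a$. For a collection of arrays $S=(S_k)_k$, set
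$$
\Psi_k(x)=\bigotimes_{i\in\mathsf T_k\cup\mathsf N_k}\varphi(x_i),\qquad
\Phi_k(x)=\langle S_k,\Psi_k(x)\rangle,\qquad V=V_0+\delta\sum_k\Phi_k .
$$
A point $x$ *touches* the entry $(a_i)_i$ of $S_k$ if $x_i$ is within $\rho$ of $a_i\rho$ for all $i\in\mathsf T_k\cup\mathsf N_k$. Near $x$, the function $V$ depends only on the entries touched by $x$.

Draw $X_0$ from the density proportional to $e^{-V_0}$. Given $X_0$, draw the $S_k$ independently from $\mathcal N(-\delta\Psi_k(X_0),I)$. Since $\|\Psi_k\|\equiv1$, the joint density is proportional to $\exp\{-V(X_0)-\|S\|^2/2\}$. Hence $X_0\sim\pi$ given $S$.

Call $S$ *tame* if $\delta|\partial_v^r\Phi_k(x)|\le\epsilon'$ for all $k$, all $x$, all unit vectors $v$ and $0\le r\le3$. The $\Phi_k$ use disjoint coordinates, so tameness implies $V\in\mathcal V_\epsilon$ once $\eta$ and $\epsilon'$ are small.

**Lemma 6.** *$S$ is tame with probability at least $1-Cqe^{-w}$.*

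*Proof.* For small $s,t$,
$$
\langle\Psi_k(x+sv),\Psi_k(x+tv)\rangle=\exp\sum_i\log\langle\varphi(x_i+sv_i),\varphi(x_i+tv_i)\rangle .
$$
At $s=t=0$, the exponent and its first derivatives vanish, because $\|\varphi\|\equiv1$. Its derivatives of orders two to six are bounded by $C\sum_iv_i^2\le C$. Applying $\partial_s^r\partial_t^r$ gives $\|\partial_v^r\Psi_k\|\le C$ for $r\le3$.

The Gaussian process $\partial_v^r\Phi_k(x)$, conditionally on $X_0$, thus has bounded mean and variance. The map $(x,v)\mapsto\partial_v^r\Psi_k(x)$ is $Cw^2$-Lipschitz, is periodic in $x$ and involves $4w$ variables. Its image has covering number at most $(Cw^3/u)^{4w}$ at scale $u\le1$. Dudley's bound and Gaussian concentration show that the supremum of the modulus of the process is at most $C\sqrt{w\log w}$, except with probability $Ce^{-w}$. Take a union bound over $k$ and $r$. ∎

### C.2. Resampling along the path

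Number the successive passages of the scan through a stage as *visits* $1,2,\dots$. Let $T$ be the number of visits completed in $N$ steps, so that $N/(6w)-1\le T\le N$.

Let $S^{[0]}$ be drawn as above, and let $\Gamma^1,\dots,\Gamma^T$ be independent standard Gaussian arrays. Run the chain with the following modification. At each noise step of visit $t\le T$, find the entries touched by the proposal but by neither $X_0$ nor any earlier proposal. Overwrite them with the corresponding entries of $\Gamma^t$ before making the decision. Let $S^{[t]}$ be the array after visit $t$.

Given $X_0$, $W$ and the values of the entries touched so far, the untouched entries are independent standard normals. Each overwriting therefore preserves the joint law of $X_0$, $W$ and the array, and it changes no earlier decision. Consequently $(X_0,W,S^{[t]})$ has the same law for every $t$, and the simulated path is the MwG chain for $S=S^{[T]}$.

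Say that $x$ *hits* visit $t$, to stage $k$, if every coordinate of $x_{\mathsf T_k}$ is within $2\rho$ of the corresponding coordinate of the chain after that visit. Any point touching an entry overwritten in visit $t$ hits visit $t$. Call visit $t$ *new* if $t\le q$, or if it is hit by neither $X_0$ nor any proposal made up to the end of visit $t-q$.

Consider a noise step with a regular increment in a new visit to stage $k$. Then *all* entries of $S_k$ touched by the proposal are overwritten. Indeed, points from visit $t-q$ or before do not hit visit $t$. All other earlier points differ from the proposal by at least $5\rho$ in the coordinate being updated.

**Lemma 7 (Unpredictability of the tags).** *There is an integer $2\le m\le C/\delta$ with the following property. Suppose $q>m$ and $m\le t\le T$. Let $Y$ be a function of $X_0$, $W$, $S^{[0]}$, $\Gamma^1,\dots,\Gamma^{t-m}$ and independent randomness. Then*
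$$
\mathbb P(Y\text{ hits visit }t,\text{ and all earlier visits are new})\le Cqe^{-cw}.
$$
*The constants do not depend on $C_0$.*

*Proof.* **Step 1: two runs.** Make a second run, replacing $\Gamma^s$ by an independent copy for each $s>t-m$. The two runs are conditionally independent given the variables that determine $Y$. By Jensen's inequality, the square of the stated probability is at most the probability that the event occurs in both runs. In that case their tags in visit $t$ are within $4\rho$ of each other.

Since $q>m$, each coordinate updated in visits $t-m+1,\dots,t$ has the same value in both runs before its update. Call a step a *disagreement* if the decisions differ, and a *regular* one if its increment is regular. It suffices to bound the probability that all visits before $t$ are new in both runs and the tag group of visit $t$ has no regular disagreement.

Use the filtration generated by $X_0$, $S^{[0]}$, the past innovations and the values written so far in either run. Let $g_i=\partial_iV_0(X_i)$ in the first run, and let $g_i+y_i$ be its value in the second. Let $\Delta_s=(\Delta_s^{\mathsf M},\Delta_s^{\mathsf N})$ be the difference between the runs on the memory and noise groups of visit $s$, after their updates. Its entries are $0$ or $\pm Z_i$, and $\Delta_{t-m}=0$. In visit $s\in(t-m,t]$, the vector $y$ equals
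$$
\eta R\Delta_{s-1}\ \text{ on the memory group},\qquad \eta R(\Delta_s^{\mathsf M},0)\ \text{ on the tag group},\qquad 0\ \text{ on the noise group}. \tag{5}
$$

**Step 2: a good event.** Except with probability $Cq^2e^{-cw}$, the following hold in these visits.

- (a) The arrays $S^{[t-m]},\dots,S^{[t]}$ are tame in both runs.
- (b) In each group, $\sum Z_i^2\le2A^2w$ and $\sum g_i^2\le8w$. In particular, at most $w/8$ of its indices have $|g_i|>8$.
- (c) Each memory group and each noise group has at most $\sigma w/2$ disagreements.

Part (a) follows from Lemma 6, and the bound on $\sum Z_i^2$ follows from Assumption 1 and Chernoff's inequality.

For the other bound in (b), note that $g_i$ is unaffected by updates of other coordinates in its group. Given a tame $S$, the state at the start of the group has law $\pi$. Given also the coordinates outside the group, the density of $(g_i)$ is at most $e^{2\epsilon'}$ times the standard Gaussian density. The bound thus fails with probability at most $Ce^{-w}$.

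For (c), the conditional probabilities of disagreement in a memory group sum to at most $A\|y\|_1\le6A^2\eta w$, by (5) and (b). On (a), a disagreement in a noise group implies $|E_i-g_iZ_i-Z_i^2/2|\le2\epsilon'$, which has conditional probability at most $4\epsilon'$. For small $\eta$ and $\epsilon'$, part (c) follows from Lemma 1 with $u=\sigma w/4$.

**Step 3: creation and amplification.** Let $\mu_s$ and $\nu_s$ count the regular disagreements in the memory and noise groups of visit $s$. Let $\bar\mu_s$ and $\bar\nu_s$ be the corresponding sums of conditional probabilities. Suppose that (a)–(c) hold and that visit $s\in(t-m,t)$ is new in both runs. We claim that
$$
\bar\mu_{s+1}\ge4\sqrt{\theta w(\mu_s+\nu_s)},\qquad \bar\nu_s\ge c\,\delta w, \tag{6}
$$
where $\theta\in(0,1)$ depends only on $A$ and $\eta$.

For the first bound, $\|\Delta_s\|\ge\sqrt{\mu_s+\nu_s}/A$. By (5), (b), (c) and Lemma 5, at least $w/8$ indices of the next memory group satisfy
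$$
|g_i|\le8,\qquad |y_i|\ge\frac{\eta}{4A}\sqrt{\frac{\mu_s+\nu_s}{w}} .
$$
Apply Lemma 2 with $r=r'=0$.

For the second bound, take a noise step with $|g_i|\le8$. With conditional probability at least $1/(2A)$, the increment is regular and $g_iZ_i\ge0$. The values $\zeta,\zeta'$ of $\Phi_k$ at the two proposals are then independent standard normals, since all relevant entries are overwritten and $\|\Psi_k\|=1$.

If $|\zeta|\le1$, the first run's acceptance threshold lies in $[1/(4A^2),C]$. Given $\zeta$, the second run's threshold differs from it by at least $\delta/2$ with probability at least $1/2$. So $E_i$ falls between the thresholds with probability at least $c\delta$. This proves (6).

**Step 4: retention.** By Lemma 1, except with probability $me^{-\theta w}$, every $s_0\in[t-m,t)$ satisfies
$$
\mu_t+\sum_{s_0<s<t}(\mu_s+\nu_s)\ \ge\ \frac{\bar\mu_{s_0+1}}2+\frac12\sum_{s_0<s<t}(\bar\mu_{s+1}+\bar\nu_s)-\theta w .
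$$
Take $s_0$ to be the last $s\in(t-m,t)$ with $\mu_s+\nu_s>\theta w$, or $s_0=t-m$ if there is none. For $s_0<s<t$, (6) gives $\bar\mu_{s+1}/2\ge\mu_s+\nu_s$. Therefore
$$
\mu_t\ge\min\{2\theta w,\ c\,\delta w(m-1)/2\}-\theta w=\theta w,
$$
on choosing $m=1+\lceil4\theta/(c\delta)\rceil$.

**Step 5: the tags.** By (5) and Lemma 5, at least $w/8$ indices in the tag group of visit $t$ now have $|g_i|\le8$ and $|y_i|\ge\eta\sqrt\theta/(4A)$. By (a), the field changes each threshold by at most $2\epsilon'$.

Since $\theta$ does not depend on $\epsilon'$, we may require $2\epsilon'\le\eta\sqrt\theta/(16A^3)$. Lemma 2 then shows that the conditional probabilities of regular disagreements in this group sum to at least $cw$. By Lemma 1, the probability that this happens and no regular disagreement occurs is at most $e^{-cw}$. Adding the exceptional probabilities and taking a square root completes the proof. ∎

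### C.3. Conclusion

Choose the constant in $G$ so that $G\ge18wm$. The hypotheses of Theorem 2 then give $q>m$ and $T>(J+1)m$. Write $p=Cqe^{-cw}$ for the bound in Lemma 7.

If $t$ is the first visit that is not new, it is hit by one of at most $N+1$ points determined by the end of visit $t-q$. Lemma 7 applies to each of them. Thus all visits up to $T$ are new, except with probability $N(N+1)p$.

Run the algorithm while answering round $j$ from $S^{[jm]}$, and treat its output as a query of round $J+1$. The queries of round $j$ do not depend on $\Gamma^s$ for $s>(j-1)m$. By Lemma 7, except with total probability $4KN^2p$, no query of any round $j$ hits a visit $t\in(jm,T]$.

On this event, every answer agrees with the answer from $S$, so the execution coincides with the true execution on $V$. Its output does not hit visit $T$, whereas $X_N$ does. The success probability is therefore at most $4KN^2p$, which is at most $1/(2d)$ for large $C_0$. Since $S$ is tame with probability at least $1/2$, some tame $S$ has conditional success probability at most $1/d$. ∎

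## D. Proof of Theorem 3

Divide time into windows of $n$ steps, and put $D=\lceil n^{2/3}\rceil$. In a given window, condition on the $d-n$ coordinates that do not move. Let $v$ be the restriction of $V$ to the other coordinates, $y^\star$ its minimizer and $\mu_v\propto e^{-v}$. Every state in the window has conditional law $\mu_v$. Integration by parts gives $\int\|y-y^\star\|^2\,\mathrm d\mu_v\le\kappa n$.

### D.1. Surrogate potentials

For a potential $u$, let $\mathcal R(u)$ be the probability that $u$ and $v$ give different decisions. Here the state has law $\mu_v$, and the uniform coordinate and the innovation are drawn independently.

**Lemma 8.** *For convex $u\in C^1$, we have $\mathcal R(u)\le eAn^{-1/2}\|\nabla u-\nabla v\|_{L^2(\mu_v)}$.*

*Proof.* Fix $y$, $i$ and an increment $z>0$; negative increments are treated in the same way. Let $a(s)$ and $\hat a(s)$ be the probabilities of accepting $y+se_i$ under $v$ and $u$. Both are nonincreasing in $s\ge0$, by convexity. Put $r(s)=|\partial_iu-\partial_iv|(y+se_i)$ and $I(s)=\int_0^sr$. Then $|\log a(s)-\log\hat a(s)|\le I(s)$.

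If $I(z)\le1$, we get $|a(z)-\hat a(z)|\le e\,a(z)I(z)$. Otherwise, choose $s_0<z$ with $I(s_0)=1$. Then $|a(z)-\hat a(z)|\le\max\{a(s_0),\hat a(s_0)\}\le e\,a(s_0)I(s_0)$. In both cases,
$$
|a(z)-\hat a(z)|\le e\int_0^za(s)r(s)\,\mathrm ds .
$$
Since $\mu_v(y)a(s)\le\mu_v(y+se_i)$, the average over $y$ is at most $e|z|\,\|\partial_iu-\partial_iv\|_{L^1(\mu_v)}$. Average over $z$ and $i$, and apply the Cauchy–Schwarz inequality. ∎

The next lemma is an application of the low-degree method. See Bizeul & Klartag (2025) for Lipschitz functions, and arXiv:2612.27425 for closely related bounds on score estimation. Let $\mathcal U$ be the set of $C^2$ potentials on $\mathbb R^n$ with Hessian between $\kappa^{-1}I_n$ and $\kappa I_n$, and with minimizer of norm at most $n$.

**Lemma 9.** *There is $\mathcal U_0\subset\mathcal U$ with $\log|\mathcal U_0|\le Cn^2(n+1)^D$ such that each $v\in\mathcal U$ has some $u\in\mathcal U_0$ with $\|\nabla u-\nabla v\|_{L^2(\mu_v)}\le C\sqrt{n/D}$.*

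*Proof.* By Caffarelli (2000), $\nabla^2v\succcurlyeq\kappa^{-1}I_n$ implies that $\mu_v$ is the image of the standard Gaussian measure under a $\sqrt\kappa$-Lipschitz map $T_v$. All norms below are in Gaussian $L^2$.

The map $F_v=(T_v,\nabla v\circ T_v)$ has norm at most $Cn$, and its $2n$ components are $C$-Lipschitz. Let $\Pi$ be the projection onto polynomials of degree at most $D$. The Hermite expansion gives $\|f-\Pi f\|^2\le\|\nabla f\|^2/D$, so $\|F_v-\Pi F_v\|\le C\sqrt{n/D}$.

The projections $\Pi F_v$ lie in a ball of radius $Cn$ in a space of dimension at most $2n(n+1)^D$. Choose a maximal $1$-separated set of them, and let $\mathcal U_0$ contain one potential for each. The volume bound gives the stated cardinality. Each $v$ has some $u\in\mathcal U_0$ with $\|F_u-F_v\|\le C\sqrt{n/D}$, and
$$
\|(\nabla u-\nabla v)\circ T_v\|\le\kappa\|T_v-T_u\|+\|\nabla u\circ T_u-\nabla v\circ T_v\|\le C\sqrt{n/D}.\qquad∎
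$$

### D.2. The algorithm

Forward differences approximate $\nabla v$ to any prescribed uniform accuracy using $n+1$ simultaneous evaluations.

We use the following case of Anari et al. (2024, Theorem 13). Suppose $v$ satisfies our Hessian bounds and the initial law has relative entropy at most $Cn^2$ with respect to $\mu_v$. Then their parallel Langevin algorithm returns a sample within total variation distance $1/n$ of $\mu_v$. It uses $O(\log^2n)$ rounds, each with $O(n^3)$ gradients of uniform accuracy $c/n$.

Each window is simulated in four steps.

**Step 1: centre.** Run $O(\log n)$ steps of gradient descent on $v$ from the initial state of the window, so that the result has expected distance at most $1/n$ from $y^\star$. Add a standard Gaussian vector to obtain a point $o$.

Except with probability $1/n$, a maximal coupling makes $o$ equal to a $\mathcal N(y^\star,I_n)$ variable independent of the chain in the window. We analyse the algorithm with this variable in place of $o$. It satisfies $\|o-y^\star\|\le n$ except with probability $1/n$, and then $v(o+\cdot)\in\mathcal U$.

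**Step 2: sample.** Run $\lceil n^2\log(2n|\mathcal U_0|)\rceil$ independent copies of the parallel Langevin algorithm from $\mathcal N(o,I_n)$. When $\|o-y^\star\|\le n$, the initial relative entropy is at most $\kappa(n^2+n)/2+(n/2)\log\kappa$.

**Step 3: fit.** Give each sample a fresh coordinate and innovation, and compute the decision under $v$. Among the translates $u(\cdot-o)$ with $u\in\mathcal U_0$, let $\hat u$ be one with the fewest wrong decisions.

By Hoeffding's inequality, all empirical error rates are within $2/n$ of the corresponding values of $\mathcal R$, except with probability $1/n$. Lemmas 8 and 9 give $\mathbb E\mathcal R(\hat u)\le CD^{-1/2}$.

Let $m$ be the number of steps in the window at which $\hat u$, applied at the true state, gives the wrong decision. By independence, and allowing for failure of the coupling, the actual algorithm has
$$
\mathbb Em\le CnD^{-1/2}+1\le CD .
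$$

**Step 4: pre-fetch.** From the last verified state, list all decision sequences up to the end of the window that depart from the rule of $\hat u$ at most $D$ times. There are at most $(n+1)^D$ of them. In one round, evaluate $v$ at that state and at all their proposals.

This verifies the true path to the end of the window, or past at least $D$ further wrong decisions of $\hat u$. Repeating the step finishes the window exactly in at most $1+m/D$ rounds.

A window thus takes $O(\log^2n)$ rounds in expectation. Each round uses at most $Cn^8(n+1)^D$ evaluations, which is at most $K$ when the constant in the definition of $n$ is small. ∎

## E. Proof of Theorem 4

We use a sequence of gates, as in Nemirovski (1994), Carmon et al. (2020) and Dogariu (2026). The additional ingredient is a cutoff that activates only the most recently moved coordinates. It keeps the Hessian bounded while allowing all blocks to have logarithmic length.

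**Construction.** Let $\phi=\tanh^2$ and $\psi=\tanh^5$. Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a small constant $\eta$, put
$$
\lambda^2=2\log(3KN^3),\qquad \mu=\eta\,\psi(1/A)^2e^{-A^2}/A,\qquad w=\lceil(2\lambda+1)^2/\mu^2\rceil,\qquad q=\lfloor N/w\rfloor .
$$
For small $c$, the hypothesis gives $J+1\le q$. Split the first $qw$ coordinates into consecutive blocks $I_1,\dots,I_q$ of length $w$. For signs $\theta_i$, define
$$
u_k(x)=w^{-1/2}\sum_{i\in I_k}\theta_i\psi(x_i),\qquad \Gamma_1=1,\qquad\Gamma_{k+1}=\chi(\lambda+1-u_k),\qquad \Sigma_i(x)=\sum_{i<\ell<qw}\phi(x_\ell),
$$
$$
V(x)=\frac{\|x\|^2}2-\eta\sum_{k=1}^q\sum_{i\in I_k}\theta_i\,\psi(x_i)\,\Gamma_k(x)\,\chi(\Sigma_i(x)). \tag{7}
$$

**Smoothness.** The first three derivatives of $u_k$ have bounded operator norm. The second and third derivatives of $\Sigma_i$ are diagonal with bounded entries, and $\|\nabla\Sigma_i\|^2\le4\Sigma_i$. Hence $\Gamma_k$ and $\chi(\Sigma_i)$ have bounded derivatives up to order three.

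Also $|\psi^{(r)}|\le C\phi$ for $r\le3$. The derivatives up to order three of the $i$th summand in (7) therefore have norm at most $C\phi(x_i)\mathbf 1\{\Sigma_i\le1\}$. The indices with $\Sigma_i\le1$ form a terminal segment, on which $\sum\phi(x_i)\le2$. Thus $V\in\mathcal V_\epsilon$ for small $\eta$, and $\nabla V(0)=0$.

**The chain opens every gate.** Consider step $i\in I_k$, and suppose $\Gamma_k=1$ at the current state $x$. We have $x_\ell=0$ for $\ell\ge i$, so the summands with index above $i$ vanish. Those with index below $i$ depend on $x_i$ only through the even function $\phi$. Hence
$$
D(z):=V(x+ze_i)-V(x)=D_0(z)-\eta\theta_i\psi(z),\qquad D_0\text{ even}.
$$
Since $D(0)=D'(0)=0$ and $1/2\le D''\le3/2$, we have $0\le D(z)\le z^2$, and so $D_0(z)\le z^2$. By symmetry of $Z_i$,
$$
\mathbb E\{\theta_i\psi(b_iZ_i)\mid\text{past}\}=\mathbb E\big[\psi(Z_i)\sinh\{\eta\psi(Z_i)\}e^{-D_0(Z_i)}\mid\text{past}\big]\ge\mu .
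$$
By the Azuma–Hoeffding inequality, block $k$ ends with $u_k\ge\mu\sqrt w-\lambda\ge\lambda+1$, except with conditional probability $e^{-\lambda^2/2}$. In that case $\Gamma_{k+1}=1$. By induction, for every choice of signs,
$$
\mathbb P\{u_q(X_N)\ge\lambda\}\ge1-qe^{-\lambda^2/2}\ge1-1/(3N). \tag{8}
$$

**An algorithm opens one gate per round.** Draw the signs independently and uniformly. Answer round $j$ using only the terms $k\le j$ in (7), and treat the output as a query of round $J+1$.

A query $x$ of round $j$ is then independent of the signs in blocks $k\ge j$. Hoeffding's inequality gives $\mathbb P\{u_k(x)\ge\lambda\}\le e^{-\lambda^2/2}$ for each such $k$. Except with probability $Kq^2e^{-\lambda^2/2}\le1/(3N)$, none of these events occurs.

In that case the omitted terms vanish near every query, so the execution coincides with the true one. Its output also satisfies $u_q(Y)<\lambda$. Hence some choice of signs has $\mathbb P\{u_q(Y)\ge\lambda\}\le1/(3N)$. Comparing this with (8) proves the theorem. ∎
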